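\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\NC}{\mathsf{NC}}
\DeclareMathOperator{\polylog}{polylog}

\title{Sparse plus low-rank attention: the missing scales of parallelism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard attention and Approximate Nearest Neighbor Attention (ANNA) simulate Massively Parallel Computation (MPC) with constant overhead in depth. We prove unconditionally that sparse attention and unmasked low-rank attention do not, even when they are combined, arithmetic is exact, and the element-wise maps are arbitrary. If each of $N$ tokens attends to its $\polylog N$ best keys and the low-rank heads carry $N^{1-\varepsilon}$ bits, then telling one cycle from two takes $\Omega(\log N/\log\log N)$ layers, and $k$-hop takes $\Omega(\log k/\log\log N)$ layers for $k=o(N^\varepsilon)$. The same method gives a polynomial width lower bound for constant-depth ANNA-transformers whose hash buckets have boundedly many size scales. Finally, we determine what sorting contributes to Reformer: with chunk size $b$, constant-depth padded Reformers compute exactly $\AC^0[b]$.
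\end{abstract}

\section{Introduction}

A constant number of attention layers can carry out a round of Massively Parallel Computation (MPC), and this explains why shallow transformers can solve graph and multi-hop reasoning problems \citep{sht}. Because attention takes quadratic time, it is often replaced by something cheaper. The two usual replacements are \emph{sparse} attention, in which each query reads a few keys \citep{reformer,bigbird}, and \emph{low-rank} attention, in which all queries read one summary of the keys \citep{performer}. Scatterbrain \citep{scatterbrain} and HyperAttention \citep{hyper} use both.

\citet{anna} asked whether efficient mechanisms keep the parallel power of attention, and designed one that does: Approximate Nearest Neighbor Attention (ANNA). We answer their question for the sparse-plus-low-rank family. These mechanisms lose a logarithmic factor in depth. Our proofs also identify what they lack, namely the ability to aggregate over many groups of intermediate size.

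\subsection{Efficient attention and MPC}

Earlier work on this question established the following.
\begin{enumerate}
\item ANNA-transformers of width $N^\varepsilon$ simulate MPC, and hence low-rank transformers, with constant overhead in depth \citep{anna}.
\item Low-rank attention alone, and sliding windows with global tokens, cannot solve the $k$-hop task efficiently \citep{sht}.
\item Reformer \emph{with its sorting step removed} cannot add its inputs in constant depth \citep{anna}.
\end{enumerate}
The negative results say little about a combined model, since each component solves the problems that are hard for the other. A top-$1$ head follows pointers, and solves $k$-hop in $O(\log k)$ layers. A rank-one head computes sums, and hence parity and majority.

One can bound the combined model by simulating it in MPC, but the resulting bounds assume the 1-vs-2 cycle conjecture. Any super-constant round lower bound for that problem, with polynomially many machines, would separate logarithmic space from $\NC^1$ \citep{rvw}. If sparse-plus-low-rank attention could simulate MPC, it would inherit this barrier. Can it?

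\subsection{Our contributions}

We study \emph{sparse-plus-low-rank (SLR) transformers}. The \emph{fan-in} $B$ is the number of keys that a token reads in a layer, summed over its sparse heads. The \emph{bandwidth} $r$ is the total number of bits in the summaries formed by the low-rank heads. The model is bidirectional, may use polynomially many padding tokens, and has arbitrary element-wise maps.

\begin{theorem}[Informal version of Theorems~\ref{thm:mpc}, \ref{thm:cycle} and~\ref{thm:hop}]\label{thm:informal}
Fix $\varepsilon\in(0,1)$, and consider SLR-transformers with fan-in $B$ and bandwidth $N^{1-\varepsilon}$.
\begin{enumerate}
\item For every rule for selecting keys, some function computed by two ANNA layers of width $O(N^\varepsilon)$, and by $O(1)$ rounds of MPC, requires $(\varepsilon-o(1))\log N/\log(B+1)$ layers.
\item If keys are selected by score, the 1-vs-2 cycle problem requires $\Omega(\log N/\log(B\log N))$ layers.
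\item If keys are selected by score, or by Reformer's sorting with chunk sizes that are powers of a fixed prime, then $k$-hop requires $\Omega(\log k/\log(B\log N))$ layers for all $k=o(N^\varepsilon)$.
\end{enumerate}
\end{theorem}

So no SLR mechanism with $B=N^{o(1)}$ captures MPC. For $B=\polylog N$, the last two bounds are within a factor $O(\log\log N)$ of the logarithmic bounds predicted by the 1-vs-2 cycle conjecture.

The method also applies to ANNA itself. A small hash bucket is an instance of sparse attention, and large buckets are few, so they form a low-rank head. Only the buckets of intermediate size escape.

\begin{theorem}[Informal version of Theorem~\ref{thm:anna}]
Consider a constant-depth ANNA-transformer with exact bucket sums that solves the 1-vs-2 cycle problem. If on each input its bucket sizes fall into $O(1)$ scales, then its width is $N^{\Omega(1)}$. If its width is $\polylog N$, then on some input it uses $\Omega(\log\log N)$ scales.
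\end{theorem}

Our last result restores the sorting step that \citet{anna} had to remove from Reformer. Its power turns out to depend on the prime factors of the chunk size.

\begin{theorem}[Informal version of Theorem~\ref{thm:reformer}]
Constant-depth padded Reformers with chunk size $b$ compute exactly $\AC^0[b]$. If $b$ is a prime power, adding $N$ bits requires $\Omega(\log N/\log\log N)$ layers.
\end{theorem}

We do not prove lower bounds for unrestricted ANNA or standard transformers, or separate those two models. Also, ``low-rank'' means unmasked low-rank attention, as in \citet{anna}. Causal linear attention is not covered, and the first part of Theorem~\ref{thm:informal} fails if it is allowed (Section~\ref{sec:mpc}).

\subsection{Other related works}

Top-$1$ attention has long been known to fail on parity \citep{hahn,hao}, and \citet{bh} proved the corresponding $\Omega(\log N/\log\log N)$ bound for parallel machines with unlimited local computation. \citet{ding} recently separated two-layer full attention from multi-layer top-$k$ attention on average, including a regime $k^L>N$ that our theorems do not reach. Our subject is the addition of an exact low-rank channel of nearly linear bandwidth. \citet{cpw} proved lower bounds for multi-layer decoders by exploiting the causal mask, and showed that such bounds for general encoders would imply new circuit lower bounds. \citet{ye} and \citet{eitan} prove lower bounds for other kinds of hybrid models.

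Our tools come from circuit complexity. The proof of Theorem~\ref{thm:cycle} follows the approach to constant-depth circuits with few symmetric gates \citep{hg,rw,ls,st}, which combines random restrictions with the multiparty bound of \citet{bns}. Those theorems do not apply directly, because a token in a deep transformer evaluates an arbitrary function of $(B+1)^L$ adaptively chosen inputs. We handle this with a truncation step whose error is \emph{relative} to the probability of each value of the low-rank summaries. The proof of Theorem~\ref{thm:hop} uses the method of \citet{razborov} and \citet{smolensky}, applied block by block. We claim no novelty for that step, and note that \citet{chlltv} recently proved exponentially small correlation bounds for low-degree polynomials. Searching for an unused range of fan-ins, as in Theorem~\ref{thm:anna}, is an idea from lower bounds for superconcentrators \citep{ddpw}.

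\section{Preliminaries}

Logarithms are in base two, and $N$ is always sufficiently large. We write $|x|$ for the Hamming weight of $x$. The class $\AC^0[b]$ consists of the functions with constant-depth, polynomial-size circuits of NOT gates and unbounded fan-in AND, OR and $\mathrm{MOD}_b$ gates. All models are non-uniform.

\subsection{Low-rank attention and ANNA}

As in \citet{sht} and \citet{anna}, element-wise maps are arbitrary and may depend on the position. A \emph{low-rank head} computes $Q'(X)\bigl(K'(X)^{\mathsf T}V(X)\bigr)$. Tokens interact only through the summary
\[
K'(X)^{\mathsf T}V(X)=\sum_j K'(x_j)V(x_j)^{\mathsf T}.
\]
With rank $\rho$, embedding dimension $m$ and $O(\log N)$-bit fixed-point entries, this sum has $O(\rho m\log N)$ bits.

For ANNA we use the hash-table implementation of \citet[Algorithm~1]{anna}, in a slightly more generous form that also includes their exact-match attention.

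\begin{definition}[ANNA-transformer]
Each layer has several hash tables. For each table, every token computes a key code, a query code and a value vector from its state. A \emph{bucket} is the set of tokens with a given key code. Its \emph{content} is its size together with the exact sum of its values. Every token learns the contents of the buckets named by its query codes, and updates its state arbitrarily. The transformer has \emph{width} $w$ if there are at most $w$ tables per layer, and every code and every content has at most $w$ bits.
\end{definition}

A randomized transformer is a distribution over deterministic ones with the same parameters. It \emph{solves} a task if, on every input, its entire output is correct with probability at least $2/3$.

\subsection{Tasks}

\begin{definition}[1-vs-2 cycle]
The input lists the $N$ edges of an undirected graph, where $4$ divides $N$. The graph is either one cycle of length $N$ or two cycles of length $N/2$. The task is to decide which.
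\end{definition}

\begin{definition}[$S_3$ word problem]
Given $N$ permutations of a three-element set, decide whether their product is the identity.
\end{definition}

\begin{definition}[$k$-hop]
For $X\in[N]^N$, let $\sigma(i)$ be the largest $j\le i$ with $X_{j-1}=X_i$. For every $i$, output $X_{\sigma^k(i)}$, or $\bot$ if this is undefined.
\end{definition}

\section{Sparse-plus-low-rank attention}

\subsection{The model}

\begin{definition}[SLR-transformer]
Fix a constant $\alpha\ge1$. An \emph{SLR-transformer} with $L\ge 1$ layers and fan-in $B\ge1$ has $P$ tokens, where $N\le P\le N^\alpha$. Token $i$ starts in the state $u_i^{(0)}=(i,X_i)$, where $X_i$ is blank for $i>N$. Layer $\ell$ has three steps.
\begin{enumerate}
\item The vector $\tau_\ell=\sum_{j=1}^P g_\ell(u_j^{(\ell-1)})$ is computed exactly.
\item Each token $i$ selects a list $j_1,\dots,j_B$ of tokens. Entries may be empty.
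\item Its new state $u_i^{(\ell)}$ is a function of $u_i^{(\ell-1)},u_{j_1}^{(\ell-1)},\dots,u_{j_B}^{(\ell-1)}$ and $\tau_\ell$.
\end{enumerate}
Each token outputs a function of its last state, and a single answer is read from token $N$. The state space, the real vector-valued maps $g_\ell$, and the update and output maps are arbitrary. We call $\tau=(\tau_1,\dots,\tau_L)$ the \emph{transcript}. The transformer has \emph{bandwidth} $r$ if the transcript takes at most $2^r$ values over all inputs.
\end{definition}

Thus $H$ low-rank heads per layer give $r=O(LH\rho m\log N)$. A global token with dense attention also fits the model: one layer announces its query, and the next sums the weighted values. It remains to say how the lists are selected.

\begin{definition}[Selection]\leavevmode
\begin{itemize}
\item A \emph{top-$b$ head} has an arbitrary score function $s$. Token $i$ selects the $b$ tokens $j$ with the largest $s(u_i,u_j)$, in order.
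\item A \emph{Reformer head} with chunk size $b$ has an arbitrary real-valued function $h$. The tokens are sorted by $h(u_i)$ and cut into consecutive chunks of size $b$. Each token selects its own chunk.
\end{itemize}
Ties are broken by position. A layer may have several heads, whose values of $b$ sum to at most $B$. More generally, a \emph{selection rule} is any fixed function that maps $P$ embeddings, one computed by each token from its state, to $P$ lists. These are truncated to length $B$.
\end{definition}

Top-$b$ heads include fixed sparse masks, exact nearest neighbor search, and hashing with buckets of capacity $b$. General rules include any other way of computing a sparsity pattern, such as sorting queries and keys separately as in HyperAttention. Layer indices, hyperparameters and random seeds can be placed in the embeddings.

\subsection{Freezing the low-rank part}

All our lower bounds start in the same way. For a possible transcript $\tau$, let $T^\tau$ be the transformer $T$ with step~1 replaced by the constants $\tau_\ell$. It uses only sparse attention. Write $u_j^{\tau,\ell}(X)$ for its states, and let $Y_\tau$ be the set of inputs on which $T$ has transcript $\tau$.

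\begin{lemma}[Freezing]\label{lem:freeze}
The transformers $T$ and $T^\tau$ agree on $Y_\tau$. Moreover, $X\in Y_\tau$ if and only if
\[
\sum_{j=1}^P g_\ell\bigl(u_j^{\tau,\ell-1}(X)\bigr)=\tau_\ell\qquad\text{for all }\ell\in[L].
\]
\end{lemma}
\begin{proof}
If the first $\ell-1$ sums of $T$ are $\tau_1,\dots,\tau_{\ell-1}$, then $T$ and $T^\tau$ have the same states after $\ell-1$ layers. In that case the left side is the $\ell$-th sum of $T$. Both claims follow by induction.
\end{proof}

A typical $Y_\tau$ may have density $2^{-r}$, with $r$ nearly linear in $N$. We must therefore show that sparse attention fails even on sets this small.

\section{Efficient transformers and MPC}

\subsection{SLR-transformers cannot simulate MPC}\label{sec:mpc}

Split $x\in\{0,1\}^N$ into blocks $x_1,\dots,x_{N/s}$ of $s$ bits. For Boolean functions $f_\beta$ on $s$ bits, let
\[
F(x)=f_1(x_1)\oplus\dots\oplus f_{N/s}(x_{N/s}).
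\]
For $s\ge N^\varepsilon$, MPC with local memory $O(s)$ computes $F$ in $O(1/\varepsilon)$ rounds. A two-layer ANNA-transformer with one head of dimension $s$ also computes it. Its first layer has a bucket for each block, and each token writes its bit in its own coordinate. Its second layer adds the values $f_\beta(x_\beta)$ in one bucket.

\begin{theorem}[SLR does not simulate MPC]\label{thm:mpc}
Fix $\varepsilon>0$ and a selection rule, and let $s\ge N^\varepsilon$ divide $N$. Consider SLR-transformers that use this rule, and whose embeddings and summands are encoded with at most $N^\alpha$ bits in a fixed format. There are functions $f_\beta$ such that every such transformer with
\[
r\le N/4\qquad\text{and}\qquad (B+1)^L\le s/\log^2N
\]
agrees with $F$ on at most a $\frac12+2^{-N/8}$ fraction of the inputs.
\end{theorem}

The proof is in Appendix~\ref{app:mpc}. We cannot simply count transformers, since their maps read $r\gg s$ bits and have much longer descriptions than $F$. We count frozen transformers instead.

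For $B=N^{o(1)}$ the bound is tight, including its leading constant. A fixed sparse pattern gathers each block in $\lceil\log s/\log(B+1)\rceil$ layers, and one rank-one layer finishes.

The restriction to unmasked low-rank heads is necessary. A causal low-rank head gives all prefix sums of the vectors used above, and the difference of two prefix sums reveals a block. With one top-$1$ head, it therefore computes $F$ in three layers.

\subsection{The power of sorting in Reformer}

A \emph{Reformer with chunk size $b$} is a deterministic SLR-transformer with no low-rank part and $O(1)$ Reformer heads per layer, all with chunk size $b$.

\begin{theorem}[Reformer characterization]\label{thm:reformer}
Fix $b\ge2$. A family of Boolean functions is computed by constant-depth Reformers with chunk size $b$ and polynomial padding if and only if it is in $\AC^0[b]$. If $b$ is a prime power, every Reformer with chunk size $b$ that outputs the sum of $N$ bits has $\Omega(\log N/\log\log N)$ layers.
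\end{theorem}

\begin{proof}[Proof sketch]
A token's place in its chunk is its rank modulo $b$, so sorting counts modulo $b$. Sorting also broadcasts: a token that moves from the back of the order to the front shifts every chunk boundary. Conversely, the chunks are determined by ranks modulo $b$ and by constant-size counts. The full proof is in Appendix~\ref{app:reformer}.
\end{proof}

By \citet{smolensky}, chunk sizes $64$ and $81$ therefore give incomparable models. A lower bound for sums with $b=6$ would place majority outside $\AC^0[6]$, which to our knowledge is open.

\section{Lower bounds for reasoning tasks}

\subsection{SLR-transformers and the 1-vs-2 cycle problem}

\begin{theorem}[1-vs-2 cycle]\label{thm:cycle}
There is a constant $C=C(\alpha)$ with the following property. If an SLR-transformer with top-$b$ heads solves the 1-vs-2 cycle problem or the $S_3$ word problem, then
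\[
N\le (r+1)\,(B\log N)^{CL}\,2^{C\sqrt{\log N}}.
\]
In particular, if $r\le N^{1-\varepsilon}$ for a constant $\varepsilon>0$, then $L=\Omega(\log N/\log(B\log N))$.
\end{theorem}

\begin{proof}[Proof sketch]
Both problems encode a sum modulo $3$ of many long parities. Freeze the transcript, and apply random restrictions layer by layer until every state has a shallow decision tree. By Lemma~\ref{lem:freeze}, the set $Y_\tau$ becomes the zero set of low-degree real polynomials. Such a set has exponentially small correlation with the encoded sum. The full proof is in Appendix~\ref{app:cycle}.
\end{proof}

For the $S_3$ word problem, this trade-off is tight up to the constant $C$ and the last factor (Proposition~\ref{prop:upper}). For the 1-vs-2 cycle problem, an improvement would be a breakthrough. Top-$1$ heads simulate unbounded fan-in circuits, and every function in $\NC^1$ has such circuits of polynomial size and depth $O(\log N/\log\log N)$ \citep{csv}. So a bound of $\omega(\log N/\log\log N)$ for every $\alpha$, even with $B=1$ and $r=0$, would separate logarithmic space from $\NC^1$.

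\subsection{SLR-transformers and $k$-hop}

\begin{theorem}[$k$-hop]\label{thm:hop}
Fix a prime $p$. Let $T$ be an SLR-transformer with top-$b$ heads and with Reformer heads whose chunk sizes are powers of $p$. If $T$ solves $k$-hop and $k(r+2)\le N/21$, then $L=\Omega(\log k/\log(B\log N))$.
\end{theorem}

The proof, in Appendix~\ref{app:hop}, does not use that the $\tau_\ell$ are sums. The theorem thus holds even if an oracle that sees the whole input gives all tokens the same $r$ bits of advice. Pointer doubling with top-$1$ heads takes $O(\log k)$ layers \citep{sht}, so for $B=\polylog N$ it is optimal in this model up to a factor $O(\log\log N)$.

\subsection{ANNA-transformers need many scales}

\begin{definition}[Scales]
An ANNA-transformer of width $w$ \emph{uses at most $S$ scales} if, in every run, the sizes of all nonempty buckets in all layers lie in a union of $S$ intervals of the form $[a,wa]$. The intervals may depend on the input and the random seed.
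\end{definition}

For example, all buckets with at most $w$ keys together use one scale. Global averages use one more. So does a layer that pools over equal blocks, or any layer whose buckets are load-balanced within a factor $w$.

\begin{theorem}[Scales of ANNA]\label{thm:anna}
There is an absolute constant $C$ with the following property. Suppose that an $L$-layer ANNA-transformer on $N$ tokens has width $w$, uses at most $S$ scales, and solves the 1-vs-2 cycle problem or the $S_3$ word problem. Then
\[
\max\bigl\{w,\lceil 2^{\sqrt{\log N}}\rceil\bigr\}> N^{(CL)^{-(2S+1)}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:anna}. For constant $L$ and $S$ we get $w=N^{\Omega(1)}$. For constant $L$ and $w=\polylog N$ we get $S=\Omega(\log\log N)$. The latter bound is tight for the $S_3$ word problem, which three layers solve with $O(\log\log N)$ scales (Proposition~\ref{prop:upper}).

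\section{Conclusion and future work}

Sparse attention aggregates over many small groups, and low-rank attention over a few large ones. We have shown that a shallow network of the two cannot replace aggregation at the sizes in between. This separates these mechanisms from ANNA and MPC, and gives nearly logarithmic depth lower bounds that do not need the 1-vs-2 cycle conjecture.

Several questions remain. We do not know whether the $\log\log N$ loss for $k$-hop can be removed when $k$ is small. We do not know whether Theorem~\ref{thm:cycle} holds for the 1-vs-2 cycle problem when Reformer heads are added. Finally, removing the bound on the number of scales from Theorem~\ref{thm:anna} meets the circuit barrier described by \citet{cpw}.

\begin{thebibliography}{99}
\small
\bibitem[Babai et~al.(1992)]{bns} L.~Babai, N.~Nisan, and M.~Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{JCSS}, 1992.
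\bibitem[Beame and H{\aa}stad(1989)]{bh} P.~Beame and J.~H{\aa}stad. Optimal bounds for decision problems on the CRCW PRAM. \emph{JACM}, 1989.
\bibitem[Chandra et~al.(1984)]{csv} A.~Chandra, L.~Stockmeyer, and U.~Vishkin. Constant depth reducibility. \emph{SIAM J. Comput.}, 1984.
\bibitem[Chattopadhyay et~al.(2026)]{chlltv} E.~Chattopadhyay, P.~Hatami, C.~H. Lee, S.~Lovett, A.~Tal, and E.~Viola. Exponential correlation bounds for polynomials. arXiv:2609.28839, 2026.
\bibitem[Chen et~al.(2021)]{scatterbrain} B.~Chen, T.~Dao, E.~Winsor, Z.~Song, A.~Rudra, and C.~R\'e. Scatterbrain: Unifying sparse and low-rank attention. \emph{NeurIPS}, 2021.
\bibitem[Chen et~al.(2024)]{cpw} L.~Chen, B.~Peng, and H.~Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
\bibitem[Choromanski et~al.(2021)]{performer} K.~Choromanski et~al. Rethinking attention with Performers. \emph{ICLR}, 2021.
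\bibitem[Ding(2026)]{ding} Y.~Ding. Average-case lower bounds for sparse-attention LLMs. arXiv:2611.39147, 2026.
\bibitem[Dolev et~al.(1983)]{ddpw} D.~Dolev, C.~Dwork, N.~Pippenger, and A.~Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. \emph{STOC}, 1983.
\bibitem[Eitan et~al.(2026)]{eitan} Y.~Eitan, G.~Yehudai, and H.~Maron. Improving the expressive power of hybrid sequence models via multi-hop retrieval. arXiv:2610.25250, 2026.
\bibitem[Hahn(2020)]{hahn} M.~Hahn. Theoretical limitations of self-attention in neural sequence models. \emph{TACL}, 2020.
\bibitem[Han et~al.(2024)]{hyper} I.~Han, R.~Jayaram, A.~Karbasi, V.~Mirrokni, D.~Woodruff, and A.~Zandieh. HyperAttention: Long-context attention in near-linear time. \emph{ICLR}, 2024.
\bibitem[Hao et~al.(2022)]{hao} Y.~Hao, D.~Angluin, and R.~Frank. Formal language recognition by hard attention transformers: Perspectives from circuit complexity. \emph{TACL}, 2022.
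\bibitem[H{\aa}stad(2014)]{hastad} J.~H{\aa}stad. On the correlation of parity and small-depth circuits. \emph{SIAM J. Comput.}, 2014.
\bibitem[H{\aa}stad and Goldmann(1991)]{hg} J.~H{\aa}stad and M.~Goldmann. On the power of small-depth threshold circuits. \emph{Computational Complexity}, 1991.
\bibitem[Kitaev et~al.(2020)]{reformer} N.~Kitaev, {\L}.~Kaiser, and A.~Levskaya. Reformer: The efficient Transformer. \emph{ICLR}, 2020.
\bibitem[Liu et~al.(2025)]{anna} J.~Liu, H.~Yu, C.~Sanford, A.~Andoni, and D.~Hsu. Fast attention mechanisms: a tale of parallelism. arXiv:2509.09001, 2025.
\bibitem[Lovett and Srinivasan(2011)]{ls} S.~Lovett and S.~Srinivasan. Correlation bounds for poly-size $\AC^0$ circuits with $n^{1-o(1)}$ symmetric gates. \emph{RANDOM}, 2011.
\bibitem[Razborov(1987)]{razborov} A.~Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. \emph{Math. Notes}, 1987.
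\bibitem[Razborov and Wigderson(1993)]{rw} A.~Razborov and A.~Wigderson. $n^{\Omega(\log n)}$ lower bounds on the size of depth-3 threshold circuits with AND gates at the bottom. \emph{IPL}, 1993.
\bibitem[Roughgarden et~al.(2018)]{rvw} T.~Roughgarden, S.~Vassilvitskii, and J.~Wang. Shuffles and circuits. \emph{JACM}, 2018.
\bibitem[Sanford et~al.(2024)]{sht} C.~Sanford, D.~Hsu, and M.~Telgarsky. Transformers, parallel computation, and logarithmic depth. \emph{ICML}, 2024.
\bibitem[Servedio and Tan(2018)]{st} R.~Servedio and L.-Y. Tan. Luby--Veli\v{c}kovi\'c--Wigderson revisited: Improved correlation bounds and pseudorandom generators for depth-two circuits. arXiv:1803.04553, 2018.
\bibitem[Smolensky(1987)]{smolensky} R.~Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. \emph{STOC}, 1987.
\bibitem[Zaheer et~al.(2020)]{bigbird} M.~Zaheer et~al. Big Bird: Transformers for longer sequences. \emph{NeurIPS}, 2020.
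\end{thebibliography}

\appendix

\section{SLR-transformers cannot simulate MPC}\label{app:mpc}

\begin{proof}[Proof of Theorem~\ref{thm:mpc}]
For a deterministic transformer $T$ as in the theorem and one of its transcripts $\tau$, let
\[
\varphi_{T,\tau}(x)=\one_{Y_\tau}(x)\,(-1)^{T^\tau(x)}.
\]
We show that there are few such functions, and that a random $F$ is nearly orthogonal to all of them.

\paragraph{Counting.} The \emph{view} of a token at layer $0$ is its position and input symbol. Its view at layer $\ell$ is its previous view together with the previous views of the tokens it selects. If $V_\ell$ is the number of possible views, then $V_0+1\le4P$ and $V_\ell+1\le(V_{\ell-1}+1)^{B+1}$. Hence $V_\ell\le(4P)^{s/\log^2N}=2^{o(s)}$ for all $\ell\le L$.

In $T^\tau$, the state of a token is a function of its view. By Lemma~\ref{lem:freeze}, $\varphi_{T,\tau}$ is therefore determined by $P,B,L,\tau$ and by the tables that map views to embeddings, summands and outputs. These take $N^{O(1)}2^{o(s)}=2^{o(s)}$ bits. So there are $2^{2^{o(s)}}$ functions $\varphi_{T,\tau}$ in all.

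\paragraph{Concentration.} Choose the $f_\beta$ independently and uniformly. Fix $\varphi\colon\{0,1\}^N\to[-1,1]$, and let $Z=\sum_x\varphi(x)(-1)^{F(x)}$ and $t=2^{\lfloor s/4\rfloor}$. A $t$-tuple of inputs contributes to $\E Z^t$ only if, in each block, every string occurs an even number of times. In one block, such a tuple is described by a perfect matching of $[t]$ and $t/2$ strings. Thus
\[
\E Z^t\le\bigl(t^{t/2}\,2^{st/2}\bigr)^{N/s}\le2^{5Nt/8}.
\]
By Markov's inequality, $|Z|>2\cdot2^{5N/8}$ with probability at most $2^{-t}$. By a union bound, some choice of the $f_\beta$ has $|Z|\le2\cdot2^{5N/8}$ for every $\varphi_{T,\tau}$. Summing over the transcripts of $T$ gives
\[
\bigl|\E_x(-1)^{T(x)+F(x)}\bigr|\le2^{r}\cdot2^{1-3N/8}\le2^{1-N/8}.
\]
The bound for randomized transformers follows by averaging.
\end{proof}

\section{The 1-vs-2 cycle lower bound}\label{app:cycle}

Let $\omega=e^{2\pi i/3}$. For $x\in\{0,1\}^{n\times z}$, with blocks $x_1,\dots,x_n$ of length $z$, define
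\[
\Phi(x)=\sum_{\beta=1}^n(-1)^{|x_\beta|}\bmod 3.
\]

\subsection{Encoding $\Phi$}

Identify $S_3$ with the affine bijections of $\Z_3$. For each block $\beta$, write down the maps $c\mapsto(-1)^{x_{\beta,i}}c$ for $i\in[z]$, then $c\mapsto c+1$, and then the first $z$ maps again. Their composition is $c\mapsto c+(-1)^{|x_\beta|}$. Concatenating the blocks gives the \emph{word of $x$}. It has length $n(2z+1)$, its product is $c\mapsto c+\Phi(x)$, and each letter depends on at most one bit of $x$. We may lengthen it by appending identities.

A word of length $\Lambda=N/4-1$ gives a graph with $N$ edges as follows. The group $S_4$ acts as $S_3$ on the three perfect matchings of $[4]$. Label them by $\Z_3$, with label $0$ for $\{12,34\}$, and lift the letters to permutations $\pi_1,\dots,\pi_\Lambda\in S_4$. On the vertex set $\{0,\dots,\Lambda\}\times[4]$, join $(i-1,a)$ to $(i,\pi_i(a))$. Add the matching $\{12,34\}$ at levels $0$ and $\Lambda$. If the product of the word fixes $0$, this graph is two cycles of length $N/2$. Otherwise it is one cycle.

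So for both problems, each token depends on at most one bit, and the answer tells whether $\Phi(x)=0$. Say that a transformer \emph{accepts} if it gives the answer for $\Phi(x)=0$. For uniform $x$ we have $\E\omega^\Phi=(-1/2)^n$, so $\Pr[\Phi=0]=1/3+o(1)$ as $n\to\infty$. A transformer that solves either problem therefore satisfies
\begin{equation}\label{eq:adv}
\operatorname{Re}\E\bigl[\one_{\mathrm{accept}}\,\omega^{\Phi}\bigr]\ge\frac23\cdot\frac13-\frac12\cdot\frac13\cdot\frac23-o(1)=\frac19-o(1).
\end{equation}

\subsection{Two tools}

A \emph{$\lambda$-random restriction} leaves each variable free with probability $\lambda$ and otherwise fixes it to a uniform bit, independently.

\begin{lemma}[Multi-switching lemma; \citealp{hastad}; see {\citealp[Theorem~9]{st}}]\label{lem:switch}
Apply a $\lambda$-random restriction to $M$ DNFs of width at most $K$, and let $t\ge1$. Except with probability $M(24\lambda K)^t$, there is a decision tree of depth at most $t$, called the \emph{common tree}, at each leaf of which every restricted DNF has a decision tree of depth at most $\lceil\log 2M\rceil$.
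\end{lemma}

The second tool is a version of the bound of \citet{bns}.

\begin{lemma}\label{lem:bns}
Let $\nu\ge1$. Consider a subcube in which at least $n'$ blocks have at least $\nu$ free variables each. Let $Z$ be the common zero set of finitely many real polynomials of degree less than $\nu$. For $x$ uniform in the subcube,
\[
\bigl|\E\bigl[\one_Z(x)\,\omega^{\Phi(x)}\bigr]\bigr|\le\exp(-n'/4^\nu).
\]
\end{lemma}
\begin{proof}
Since the cube is finite, $Z$ is the zero set of a single generic linear combination $Q$ of the polynomials. Also
\[
\one_Z=\lim_{A\to\infty}\frac1{2A}\int_{-A}^Ae^{i\theta Q}\,d\theta.
\]
It suffices to bound $|\E e^{i\theta Q}\omega^\Phi|$ for each real $\theta$.

Keep $\nu$ free variables in each of $n'$ blocks, write them as signs $y_{\beta,a}$ for $a\in[\nu]$, and condition on all others. Up to an additive constant, $\Phi=\sum_\beta\pm\prod_ay_{\beta,a}$. Let $y_a=(y_{\beta,a})_\beta$. Each monomial of $Q$ misses some group $y_a$. Hence $e^{i\theta Q}=\prod_a\chi_a$, where $|\chi_a|=1$ and $\chi_a$ does not depend on $y_a$.

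Apply Cauchy--Schwarz once for each $a$. The $a$-th application removes all copies of $\chi_a$ and introduces an independent copy $y'_a$ of $y_a$. The result is
\[
\bigl|\E e^{i\theta Q}\omega^\Phi\bigr|^{2^\nu}\le\prod_{\beta}\E\,\omega^{\pm\prod_a(y_{\beta,a}-y'_{\beta,a})}.
\]
Each exponent is $0$ with probability $1-2^{-\nu}$, and is otherwise uniform on $\{\pm2^\nu\}$. So each factor equals $1-\frac32\,2^{-\nu}$, which lies in $[0,\exp(-2^{-\nu})]$.
\end{proof}

\subsection{One transcript reveals little about $\Phi$}

\begin{lemma}\label{lem:core}
There is a constant $C_0=C_0(\alpha)$ with the following property. For all positive integers $B\le N$, $L\le\log N$ and $t$, there are integers $n\ge t$ and $z\ge 1$ with
\[
n(2z+1)\le t\,(B\log N)^{C_0L}\,2^{C_0\sqrt{\log N}}
\]
for which the following holds whenever $n\le N$. Let $T$ be a deterministic $L$-layer SLR-transformer with top-$b$ heads, fan-in $B$ and any bandwidth. Suppose that each input token depends on at most one bit of a uniform $x\in\{0,1\}^{n\times z}$. Then, for every $\tau$,
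\[
\bigl|\E\bigl[\one_{Y_\tau}\,\omega^\Phi\bigr]\bigr|\le\frac{\Pr[Y_\tau]}{N}+N^{C_0}2^{-t}.
\]
\end{lemma}

\begin{proof}
Let $d=\lceil\log N\rceil$ and $\nu=\lceil\sqrt{\log N}\rceil$. For a large constant $C_1=C_1(\alpha)$, set
\[
\lambda=\frac1{C_1Bd^2},\qquad
\lambda_*=\frac{2^{-(\alpha+2)\nu}}{d},\qquad
n=(4^\nu+2L)\,t,\qquad
z=\Bigl\lceil\frac{d^2}{\lambda_*\lambda^{3L}}\Bigr\rceil.
\]
These satisfy the stated size bound.

Independently of $x$, choose nested sets of variables $R_0\supseteq R_1\supseteq\dots\supseteq R_{3L+1}$. The set $R_0$ contains all variables. Each of the next $3L$ sets keeps each element of its predecessor independently with probability $\lambda$, and the last does so with probability $\lambda_*$. To \emph{thin} means to pass to the next set and reveal the bits of $x$ outside it. We will also reveal bits by following decision trees. Conditioned on everything revealed, $x$ is always uniform on a subcube, and each of the first $3L$ thinnings is a $\lambda$-random restriction of that subcube.

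We process the layers of $T^\tau$ in order. For each processed layer and each token, we keep a decision tree of depth at most $d$ on the current subcube. It outputs a state and may raise a \emph{flag}. The invariant is that, at any point where no tree raises a flag, all trees output the true states of $T^\tau$. For layer $0$, trees of depth one suffice. To process a layer, we apply it to the states output by the previous trees, in three steps.

\paragraph{Step 1: ranks.} For tokens $i,j$, a top-$b$ head, and $1\le a\le b$, consider the event that $i$ prefers at least $a$ tokens to $j$. It is witnessed by the states of $i$, $j$ and $a$ other tokens, so it is a DNF of width at most $(B+2)d$. There are at most $BP^2$ such events. Thin, apply Lemma~\ref{lem:switch}, and reveal the path of $x$ in the common tree. Each event now has a decision tree of depth $O(d)$.

\paragraph{Step 2: indices.} Token $j$ is the $a$-th choice of $i$ when at least $a-1$, but not at least $a$, tokens are preferred to it. Each bit of the index of the $a$-th choice is an OR of these conditions over $j$, so it is a DNF of width $O(d)$. There are at most $BP^2$ such bits. Thin, apply Lemma~\ref{lem:switch}, and follow the common tree again. Each index bit now has a decision tree of depth $O(d)$.

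In both steps, $C_1$ is large enough that $24\lambda K\le1/2$. If a common tree does not exist, we stop and declare \emph{failure}. Over all layers,
\begin{equation}\label{eq:fail}
\Pr[\text{failure}]\le2LBP^2\,2^{-t}.
\end{equation}

\paragraph{Step 3: truncation.} The new state of a token is computed by finding its $B$ indices and then evaluating $B+1$ previous trees. This is a decision tree of depth $K'=O(Bd^2)$, and $\lambda K'\le1$ for large $C_1$. Thin, and cut each restricted tree at depth $d$. At a cut, the tree outputs a default state and raises a flag. This restores the invariant.

Condition on \emph{all of $x$} and on the earlier sets $R_u$. The path of $x$ in a tree is then a fixed set of at most $K'$ variables. A flag is raised at $x$ only if $d+1$ of them survive the thinning. This has probability at most
\[
\binom{K'}{d+1}\lambda^{d+1}\le\frac1{(d+1)!}=N^{-\omega(1)}.
\]

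\paragraph{The last thinning.} After all layers, thin with probability $\lambda_*$. Cut all $(L+1)P$ trees at depth $\nu-1$, again raising a flag at each cut. Conditioned on $x$ and the earlier sets, a given tree is cut on the path of $x$ with probability at most $(d\lambda_*)^\nu\le N^{-\alpha-2}$.

Call a block \emph{short} if fewer than $\nu$ of its variables lie in $R_{3L+1}$. The expected number of such variables is at least $d^2$. By a Chernoff bound and $n\le N$, some block is short with probability $N^{-\omega(1)}$, independently of $x$.

Let $\mathcal E$ be the event that a flag is raised at $x$ or that some block is short. We have shown that $\Pr[\mathcal E\mid x]\le1/N$ for \emph{every} $x$. Therefore
\begin{equation}\label{eq:rel}
\Pr[x\in Y_\tau\text{ and }\mathcal E]\le\Pr[Y_\tau]/N.
\end{equation}

\paragraph{Conclusion.} Condition on the sets $R_u$ and all revealed bits, and suppose that there is no failure and no short block. The common trees queried at most $2Lt$ variables. So at least $4^\nu t$ blocks still have $\nu$ free variables.

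Let $Z$ be the set of points of the subcube that lie in $Y_\tau$ and raise no flag. By the invariant and Lemma~\ref{lem:freeze}, $Z$ is defined by the following equations: the number of flags is $0$, and for each $\ell$ the sum of $g_\ell$ over the outputs of the trees for layer $\ell-1$ is $\tau_\ell$. A real function computed by a tree of depth less than $\nu$ is a polynomial of degree less than $\nu$. Lemma~\ref{lem:bns} thus bounds the conditional expectation of $\one_Z\,\omega^\Phi$ by $e^{-t}$ in absolute value. Adding the errors \eqref{eq:fail} and \eqref{eq:rel} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Suppose that the inequality fails for a large constant $C$. Then $B\le N$ and $L+1\le\log N$. Add a layer whose sum is the output bit. For each seed, acceptance is now a union of at most $2^{r+1}$ sets $Y_\tau$.

Apply Lemma~\ref{lem:core} with $L+1$ layers and $t=\lceil r+\log^2N\rceil$. For large $C$ we have $n(2z+1)\le N/4-1$, so the word of $x$ fits in either problem. Summing over the accepting transcripts and averaging over seeds gives
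\[
\bigl|\E[\one_{\mathrm{accept}}\,\omega^\Phi]\bigr|\le1/N+2^{r+1}N^{C_0}2^{-t}=o(1).
\]
This contradicts \eqref{eq:adv}.
\end{proof}

\section{ANNA-transformers need many scales}\label{app:anna}

\begin{proof}[Proof of Theorem~\ref{thm:anna}]
Let $W=\max\{w,\lceil2^{\sqrt{\log N}}\rceil\}$, let $C$ be a large integer, and put $a_j=W^{(CL)^j}$. Suppose for contradiction that $a_{2S+1}\le N$. Then $(CL)^{2S+1}\le\sqrt{\log N}$, so $2L+1$ and $2S+1$ are at most $\log N$.

For $0\le j\le2S$, call the open interval $(a_j,a_{j+1})$ the $j$-th \emph{gap}. Since $a_{j+1}/a_j>w$, an interval $[a,wa]$ meets at most two gaps. So in every run some gap contains no bucket size. Fix the seed, and let $A_j$ be the event that gap $j$ is the first such gap. These events partition the inputs.

\paragraph{A simulation for each gap.} We simulate each ANNA layer by two SLR layers. In the first, each token uses two top-$(a_j+1)$ heads per table. They prefer the tokens whose key code equals, respectively, its own key code and its own query code. For each of these two buckets, the token learns either the whole bucket or that it has more than $a_j$ members.

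In the second layer, the summed vector has a separate group of coordinates for each pair of a table and a code. Every token in a bucket with more than $a_j$ members adds its value and a count of one to the group of that bucket. The sum lists the contents of all these buckets, so every query is now answered.

We add one last layer. Its sum gives the output bit and, for each $j'<j$, the number of tokens that have belonged to a bucket with size in gap $j'$. The resulting SLR-transformer $T_j$ is an exact simulation on every input. It has $2L+1$ layers and fan-in $B_j=2w(a_j+1)\le a_j^3\le N$. Its transcript determines both acceptance and whether $A_j$ occurs.

On $A_j$, every listed bucket has at least $a_{j+1}$ members. So each table lists at most $N/a_{j+1}$ buckets, each described by $2w$ bits. Hence at most $2^{r_j}$ transcripts occur on $A_j$, where $r_j=W^4N/a_{j+1}$.

\paragraph{One input for all gaps.} For each $j$, take $n_j,z_j$ from Lemma~\ref{lem:core} with $\alpha=1$, fan-in $B_j$, depth $2L+1$ and $t_j=\lceil r_j+\log^2N\rceil$. Since $a_j\ge W\ge2^{\sqrt{\log N}}$ and $a_{j+1}=a_j^{CL}$,
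\[
n_j(2z_j+1)\le\frac N{a_{j+1}}\,a_j^{O(L)}\le\frac NW
\]
for large $C$. Draw independent uniform $x^{(j)}\in\{0,1\}^{n_j\times z_j}$ and concatenate their words. The total length is at most $(2S+1)N/W\le N/4-1$. The product is translation by $\Psi=\sum_j\Phi(x^{(j)})$, and \eqref{eq:adv} holds with $\Psi$ in place of $\Phi$.

Fix $j$ and condition on $x^{(j')}$ for all $j'\ne j$. Apply Lemma~\ref{lem:core} to $T_j$, and sum over the accepting transcripts that occur on $A_j$. This gives
\[
\bigl|\E[\one_{A_j}\one_{\mathrm{accept}}\,\omega^\Psi]\bigr|\le1/N+N^{C_0}2^{r_j-t_j}\le2/N.
\]
Summing over $j$ and averaging over seeds contradicts \eqref{eq:adv}.
\end{proof}

The matching upper bounds use standard tree and square-root decompositions.

\begin{proposition}\label{prop:upper}
The $S_3$ word problem is solved by each of the following.
\begin{enumerate}
\item For $3\le r\le N$, an SLR-transformer with top-$b$ heads, polynomial padding, fan-in $B$, bandwidth $r$, and $O(1+\log(N/r)/\log(B\log N))$ layers.
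\item For $N=2^{2^J}$, a three-layer ANNA-transformer on $N$ tokens that has width $O(\log N)$ and uses at most $J+1$ scales.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) One layer multiplies consecutive groups of $B+1$ letters. Alternatively, a product of $\lfloor\log N\rfloor$ letters has DNFs of polynomial size. With one token per gate, a top-$1$ head evaluates an OR or an AND by looking for an input equal to $1$ or $0$. So $O(1)$ layers shorten the word by a factor $\max\{B+1,\lfloor\log N\rfloor\}$. Once at most $r/3$ letters remain, one sum announces them all.

(2) Write letter $i$ as $c\mapsto\epsilon_ic+v_i$. The product is $c\mapsto(\prod_i\epsilon_i)c+\sum_iv_i\prod_{i'>i}\epsilon_{i'}$. A product of signs is obtained by counting the negative ones.

Let $t_j=2^{2^j}$ for $0\le j\le J$. In the first layer, each token learns the sign of its aligned block of size $t_j$, for every $j$. A block of size $t_{j+1}$ has $t_j$ sub-blocks of size $t_j$. In the second layer, its $a$-th bucket contains the $a$-th token of each sub-block. The token from sub-block $a'$ contributes the sign of that sub-block if $a'>a$, and $+1$ otherwise. The tokens of sub-block $a$ read this bucket. Every token $i$ now knows $\prod_{i'>i}\epsilon_{i'}$, and the third layer computes the sum in one bucket. All bucket sizes are among the $t_j$.
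\end{proof}

\section{The $k$-hop lower bound}\label{app:hop}

If $p=2$, let $q=3$ and $\F=\F_4$. Otherwise let $q=2$ and $\F=\F_p$. Let $\zeta\in\F$ have multiplicative order $q$. A function has \emph{degree $D$ on $G$} if it agrees on $G$ with a polynomial over $\F$ of degree at most $D$.

\begin{lemma}\label{lem:degree}
Let $T^\tau$ be a frozen transformer with heads as in Theorem~\ref{thm:hop}, with $B\le N$ and $L\le\log N$. Suppose that each input token depends on at most one bit of a string $x$. Every set $G$ of such strings has a subset $G'$ with $|G'|\ge0.9|G|$ on which every $\F$-valued function of one token's final state has degree $(B\log N)^{O(L)}$.
\end{lemma}
\begin{proof}
We construct sets $G=G_0\supseteq G_1\supseteq\dots\supseteq G_L$, losing at most $|G|/(10L)$ points each time, such that every function of one state at layer $\ell$ has degree $D_\ell$ on $G_\ell$. We may take $D_0=1$. Only finitely many states occur, so a function of $c$ states is a linear combination of products of $c$ indicators. It therefore has degree $cD_\ell$ on $G_\ell$.

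\paragraph{Small counts.} To test whether $v\in\{0,1\}^P$ has weight exactly $a\le B$, draw a uniform matrix $A\in\F_p^{e\times P}$. Accept if $Av=Av'$ for some $v'\in\{0,1\}^P$ of weight $a$. For each $v$, the test errs with probability at most $P^Bp^{-e}$. It is a function of $e$ linear forms, so it has degree at most $(p-1)e$ in $v$.

We use at most $2BP^2$ tests in a layer. For a suitable $e=O(B\log N)$, averaging gives matrices for which all these tests are correct on all but $|G|/(10L)$ points of $G_\ell$. Let $G_{\ell+1}$ be the set where they are correct.

\paragraph{Top-$b$ heads.} Token $j$ is the $a$-th choice of $i$ when exactly $a-1$ tokens are preferred to it. This is a small count of bits of degree $3D_\ell$.

\paragraph{Reformer heads.} Let $\varrho_i$ be the number of tokens sorted before $i$. It is the weight of a vector of bits of degree $2D_\ell$. By Lucas' theorem, its base-$p$ digit in position $c$ is the elementary symmetric polynomial of degree $p^c$ in these bits. Since $b$ is a power of $p$, any function of $\varrho_i\bmod b$ has degree at most $\sum_{p^c<b}(p-1)p^c=b-1$ in them.

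For $0\le a<b$, token $j$ has place $a$ in the chunk of $i$ exactly when $\varrho_j-\varrho_i=a-(\varrho_i\bmod b)$. For $0<\Delta<b$, the event $\varrho_j-\varrho_i=\Delta$ says that exactly $\Delta$ tokens come after $i$ and no later than $j$. This is a small count. Negative $\Delta$ is symmetric, and $\Delta=0$ means $j=i$.

\paragraph{The new state.} In both cases, the event that entry $a$ of the list of $i$ equals $j$ has degree $O(B\log N)D_\ell$ on $G_{\ell+1}$. By subtraction from $1$, so does the event that the entry is empty. A function of the new state is a sum over lists $(j_1,\dots,j_B)$. Each term is a product of $B$ such indicators and a function of at most $B+1$ old states. Hence we may take $D_{\ell+1}=O(B^2\log N)D_\ell$.
\end{proof}

\begin{lemma}[Smolensky's argument, block by block]\label{lem:product}
Let $k\ge64$ and $G\subseteq\{0,1\}^{n\times k}$. If $\zeta^{|x_\beta|}$ has degree $D\le\sqrt k/4$ on $G$ for every $\beta\in[n]$, then $G$ has density at most $(3/4)^n$.
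\end{lemma}
\begin{proof}
Use the variables $y_{\beta,i}=\zeta^{x_{\beta,i}}$. They are affine in $x_{\beta,i}$, and every power of $y_{\beta,i}$ is affine in $y_{\beta,i}$. The multilinear monomials in $y$ span the functions on $G$.

Suppose that a monomial uses a set $I$ of more than $(k+D)/2$ variables from block $\beta$. On $G$,
\[
\prod_{i\in I}y_{\beta,i}=\zeta^{|x_\beta|}\prod_{i\notin I}y_{\beta,i}^{-1}
\]
has degree $D+k-|I|<|I|$. So the monomial is a combination of multilinear monomials of smaller total degree. By induction on total degree, the functions on $G$ are spanned by monomials with at most $(k+D)/2$ variables in \emph{every} block.

The fraction of subsets of $[k]$ of at most this size is at most $\frac12+(\frac D2+1)/\sqrt k\le\frac34$. Comparing dimensions gives $|G|\le(\frac34\,2^k)^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hop}]
We may assume $k\ge64$, $B\le N$ and $L\le\log N$, since otherwise the bound is trivial. Let $n=\lfloor N/(7k)\rfloor\ge\lfloor3(r+2)\rfloor$.

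Encode $x\in\{0,1\}^{n\times k}$ as a sequence with one segment for each block $\beta$. For $i=k,k-1,\dots,1$ in this order, and for each $a\in\Z_q$, the segment contains the two consecutive symbols
\[
(\beta,i-1,a),\quad(\beta,i,a+x_{\beta,i}).
\]
It ends with the symbol $(\beta,0,0)$. Each segment has length $2qk+1\le7k$. Fill the remaining positions with a dummy symbol. At most $N$ symbols are used, and each token depends on at most one bit.

For $1\le i\le k$, the symbol $(\beta,i-1,a)$ occurs first as the left member of its pair, and at most once after that. A hop from the later occurrence lands on the right member of that pair. So $k$ hops from the end of segment $\beta$ reach the symbol $(\beta,k,|x_\beta|\bmod q)$.

Fix a seed for which $T$ is correct on at least $2/3$ of the strings $x$. For some transcript $\tau$, the frozen transformer $T^\tau$ is then correct on a set $G$ of density at least $\frac23\,2^{-r}$. By Lemma~\ref{lem:degree}, all the functions $\zeta^{|x_\beta|}$ have degree $D=(B\log N)^{O(L)}$ on a set of density at least $2^{-r-1}$. Since $(3/4)^3<1/2$ and $n\ge3(r+1)$, this density exceeds $(3/4)^n$. Lemma~\ref{lem:product} gives $D>\sqrt k/4$, which is the claimed bound.
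\end{proof}

\section{The power of Reformer}\label{app:reformer}

\begin{proof}[Proof of Theorem~\ref{thm:reformer}]\leavevmode

\paragraph{Circuits simulate Reformer.} With constant depth and fan-in, there are polynomially many views in the sense of Appendix~\ref{app:mpc}. For each layer, token and view, we compute the indicator that the token has that view. Given these indicators for one layer, each comparison in the sorted order is a polynomial-size DNF. Each rank $\varrho_i\bmod b$ is computed by $\mathrm{MOD}_b$ gates. Each event $\varrho_j-\varrho_i=\Delta$ with $|\Delta|<b$ is an exact count of constant size, so it is in $\AC^0$. As in Lemma~\ref{lem:degree}, these determine the chunks, and hence the next views, in constant depth and polynomial size.

\paragraph{Reformer simulates circuits.} Use one token for each gate and each wire, with the input tokens as the input gates. In each layer we divide the active tokens into disjoint regions, one per active gate. We add filler tokens to make the size of each region a multiple of $b$. Tokens are sorted first by region, with idle tokens last, so that no chunk meets two regions. Three operations are available within a region.
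\begin{itemize}
\item \emph{OR.} Put the gate first, then the incoming wires that hold $1$, then the rest. The gate sees a $1$ in its chunk exactly when the OR is $1$.
\item \emph{Counting modulo $b$.} Put the incoming wires that hold $1$ first, then the gate, then the rest. The number of ones in the gate's chunk is the total number of ones modulo $b$.
\item \emph{Broadcast.} Put the outgoing wires and fillers in a fixed order. The gate goes first if its value is $v=1$, and last if $v=0$. A wire that shares a chunk with the gate reads $v$. Any other wire counts its predecessors in its chunk, and so learns its rank modulo $b$. This rank is a known number plus $v$, so it determines $v$.
\end{itemize}
Negation is local, and AND reduces to OR. Alternating broadcasts with gate evaluations simulates each level of the circuit in two layers.

This construction also works with softmax inside each chunk, as in the definition of \citet{anna}. Encode the sorted order by scalar queries in $[0,1]$, let the hash function be the identity, and let the values be one-hot encodings of the polynomially many states. All weights within a chunk are at least $1/(eb)$, so the support of the output lists the states in the chunk.

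\paragraph{Sums.} Let $b$ be a power of $p$, and suppose that a Reformer with $L\le\log N$ layers outputs $|x|$. Apply Lemma~\ref{lem:degree} with $G=\{0,1\}^N$. Then $\zeta^{|x|}$ has degree $(\log N)^{O(L)}$ on a set of density at least $0.9$. Lemma~\ref{lem:product} with $n=1$ and $k=N$ shows that this degree exceeds $\sqrt N/4$. Hence $L=\Omega(\log N/\log\log N)$.
\end{proof}

\end{document}
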